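# Optimal Online Learning of Boolean Halfspaces under Random Bit Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces over $\{\pm1\}^n$ have VC dimension $n+1$, yet an online adversary can force $\Omega(n^2)$ mistakes and regret $\Omega(n\sqrt T)$. Smoothed analysis removes such gaps under continuous noise, but existing bounds give no improvement for small independent noise on Boolean features. We settle the case in which each bit of an adaptively chosen example is flipped with probability $\sigma$. Up to absolute constants, the minimax regret is
$$\sqrt{T\cdot\min\{T,\ n^2,\ n\log(1/\sigma)+\sigma^{-2}\}}.$$
Thus about $\sqrt n$ flips per example are necessary and sufficient to come within a logarithmic factor of the i.i.d. rate. We also give a tight mistake bound for the realizable case, a polynomial-time learner that is nearly optimal for constant $\sigma$, and an extension to polynomial threshold functions. The main tool is a randomized critical index, built on the rerandomization of bit-flip noise used by Kou and Meka (2025).

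## 1 Introduction

Online learning began with halfspaces. The Perceptron and Winnow algorithms make few mistakes when the data have a large margin, but a halfspace over $\{\pm1\}^n$ can have an exponentially small one. Without a margin, the optimal mistake bound is $\Theta(n^2)$, and $O(n^2\log n)$ is achievable in polynomial time (Littlestone, 1988; Maass and Turán, 1994). With arbitrary labels, the optimal regret over $T\ge n^2$ rounds is $\Theta(n\sqrt T)$ (Ben-David et al., 2009). For i.i.d. examples the corresponding bounds are only $O(n\log T)$ and $O(\sqrt{nT})$.

Smoothed analysis asks whether such gaps survive a small random perturbation of the adversary's choices. Rakhlin et al. (2011) showed that additive continuous noise makes halfspaces learnable online. Haghtalab et al. (2021) and Block et al. (2022) proved a general result: if every example has conditional density at most $\Lambda$ with respect to a fixed measure, then a class of VC dimension $v$ has regret $\tilde O(\sqrt{Tv\log\Lambda})$.

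On the hypercube the natural perturbation flips each bit with probability $\sigma$, and here that result does not help. The adversary can place mass $(1-\sigma)^n$ on any point, so $\Lambda\ge(2-2\sigma)^n$ for every reference measure. For $\sigma\le1/4$ this returns the worst-case bound $\tilde O(n\sqrt T)$. Whether bit flips close the gap for halfspaces, and how many are needed, has therefore remained undetermined.

**Our contribution.** We answer both questions, in the following model.

**Definition 1.1 (Bit-Flip Adversary).** Let $\sigma\in(0,1/2]$. Let $\mathcal N_\sigma$ be the law of $z\in\{\pm1\}^n$ with independent coordinates, each equal to $-1$ with probability $\sigma$. In round $t=1,\dots,T$:

1. The adversary, knowing the past, picks a *center* $x_t\in\{\pm1\}^n$.
2. A fresh $z_t\sim\mathcal N_\sigma$ is drawn, and both players see the coordinatewise product $\tilde x_t=x_t\odot z_t$.
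3. The learner picks $\hat y_t\in\{\pm1\}$ and the adversary simultaneously picks $y_t\in\{\pm1\}$. Both are revealed.

**Definition 1.2 (Regret and Mistakes).** For a class $\mathcal F$, the minimax regret is
$$R_T(\mathcal F)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_t\mathbf 1[\hat y_t\ne y_t]-\min_{f\in\mathcal F}\sum_t\mathbf 1[f(\tilde x_t)\ne y_t]\Big].$$
We write $M_T(\mathcal F)$ for the minimax expected number of mistakes against *realizable* adversaries, which fix $f\in\mathcal F$ in advance and set $y_t=f(\tilde x_t)$. Learners may randomize and know $n,\sigma,T$.

**Theorem 1.3 (Informal, see Theorems 4.5–4.7).** For halfspaces, bit flips replace the worst-case dimension $n^2$ by $\min\{n^2,\ n\log(1/\sigma)+\sigma^{-2}\}$ in the minimax regret. For constant $\sigma$, a polynomial-time learner makes $O(n\log n\log T)$ expected mistakes in the realizable case.

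Our starting point is the work of Kou and Meka (2025) on batch agnostic learning. They rewrite bit-flip noise so that a random set of coordinates becomes uniform, and they split a weight vector into a short head and a tail that the noise anti-concentrates. They use these ideas to build polynomial approximators. The anti-concentration holds around every fixed input, which makes it usable against an adaptive adversary. We strengthen it until the head has the optimal length.

## 2 Related Work

**Smoothed Online Learning:** Haghtalab et al. (2020) used brackets to handle adaptive smooth adversaries, and our uncertainty sets play the same role. Blum and Dunagan (2002) analyzed the Perceptron under Gaussian perturbations. Block and Simchowitz (2022) gave efficient cutting-plane learners when every one-dimensional projection of an example has bounded density, a condition that no distribution on the cube satisfies. We know of no earlier work that poses or answers our question for bit flips. Our minimax and chaining steps follow Rakhlin et al. (2011). Experts that simulate a learner from advice are due to Ben-David et al. (2009), and randomizing the advice times is in the spirit of the fractional covers of Alon et al. (2021).

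**Structure of Boolean Halfspaces:** The critical index was introduced by Servedio (2007). It underlies low-weight approximation (De et al., 2014) and robust learning (Chandrasekaran et al., 2025) under the uniform distribution. Kou and Meka (2025) combined it with bit-flip noise to transfer the smoothed agnostic model of Chandrasekaran et al. (2024) to the cube. Our Lemma 4.2 is an inverse Littlewood–Offord statement. Conclusions of this shape go back to Arak (1981), and greedy selection of dissociated weights appears in Tao and Vu (2009). We run that selection inside the rerandomized set of coordinates, which gives the dependence on $\sigma$ that tight bounds require.

## 3 Preliminaries

**Definition 3.1 (Smoothed mass and concentration).** For $B\subseteq\{\pm1\}^n$, $w\in\mathbb R^n$ and $z\sim\mathcal N_\sigma$, let
$$\|B\|_\sigma=\max_x\Pr[x\odot z\in B],\qquad Q_w(r)=\max_x\sup_\theta\Pr\big[|\langle w,x\odot z\rangle-\theta|\le r\big].$$

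If $B$ is determined by the past, then $\tilde x_t\in B$ has conditional probability at most $\|B\|_\sigma$. We use the following known results.

**Lemma 3.2 (Sign patterns, from Sauer's lemma).** Any $J$ affine functions on $\mathbb R^k$ take at most $\sum_{i\le k}\binom Ji$ sign patterns. This is at most $(J+1)^k$, and at most $(eJ/k)^k$ if $J\ge k$. In particular, there are $2^{O(n^2)}$ halfspaces on the cube.

**Lemma 3.3 (Littlestone and Warmuth, 1994).** Given $N$ experts, Weighted Majority makes $O(m^*+\log N)$ mistakes when the best expert makes $m^*$. Its randomized version has expected regret $O(\sqrt{T\log N})$.

**Lemma 3.4 (Esseen, 1968).** Let $X_i$ be independent real random variables with independent copies $X_i'$. The probability that $\sum_iX_i$ lies in a given closed interval of length $\lambda$ is at most $C\lambda\big(\sum_i\mathbb E\min\{|X_i-X_i'|,\lambda\}^2\big)^{-1/2}$, for an absolute constant $C$.

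**Lemma 3.5 (Vaidya, 1996).** Suppose a convex subset of $[-R,R]^k$ contains a cube of side $r$. Given a separation oracle, a point of the set can be found with $O(k\log(kR/r))$ oracle calls and $\mathrm{poly}(k,\log(R/r))$ time.

**Lemma 3.6 (Theorem 10.21 in O'Donnell, 2014).** Under the law of $x\odot z$, every polynomial $F$ of degree at most $k$ satisfies $\|F\|_r\le(r/\sigma)^{k/2}\|F\|_2$ for $r>2$.

**Notation.** We assume $n\ge2$, set $\mathrm{sign}(0)=1$, and write $\mathcal H$ for the class of halfspaces $\mathrm{sign}(\langle w,x\rangle-\theta)$. The logarithm $\log$ is binary. For an accuracy $\epsilon\in(0,1/2]$ we always write $L=\log(2/\epsilon)$. Hidden constants are absolute unless subscripted. We also use Khintchine's inequality: $\mathbb E|\langle a,x\rangle|\ge\|a\|_2/\sqrt2$ for uniform $x$.

## 4 Technical Overview

We reduce regret to approximating every halfspace by a small family of experts (Section 4.1). We then split each weight vector into two parts (Section 4.2):

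1. A structured part with $O(L/\sigma)$ real parameters, which we enumerate (Section 4.3).
2. A residual of bounded Euclidean norm, which the experts track during the game (Section 4.4).

### 4.1 High-Level Approach via Chaining

An *expert* $h$ predicts $h_t\in\{\pm1\}$ from $\tilde x_1,\dots,\tilde x_t$ and auxiliary randomness $\omega$ that is independent of the game. Let $\Delta(f,h)$ be the number of rounds in which $f(\tilde x_t)\ne h_t$.

**Lemma 4.1 (Chaining).** Let $T\ge K\ge1$ and $c\ge1$. Suppose that for each $\epsilon\in(0,1/2]$ there is a set $\mathcal E_\epsilon$ of experts with $\ln|\mathcal E_\epsilon|\le KL^c$ and the following property. For all strategies of the players, and every $f^*\in\mathcal F$ chosen as a function of the whole transcript,
$$\mathbb E\min_{h\in\mathcal E_\epsilon}\Delta(f^*,h)\le12\epsilon T+KL^c .$$
Then $R_T(\mathcal F)=O_c(\sqrt{KT})$.

### 4.2 A Randomized Critical Index

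A head of $k$ coordinates supports $2^{\Theta(k^2)}$ halfspaces. The usual critical index gives a head of length at least $\epsilon^{-2}$ in general, which is too costly for Lemma 4.1. We shorten it by letting tail weights be large, provided they are close to signed sums of a few head weights.

**Lemma 4.2 (Randomized Critical Index Decomposition).** If $Q_w(2)>\epsilon$, then there are sets $S\subseteq H\subseteq[n]$ with $|S|<L$ and $|H|<L/\sigma$, and coefficients $a_{ij}\in\{-1,0,1\}$, such that $w=u+e$, where
$$u_i=w_i\ \ (i\in H),\qquad u_i=\sum_{j\in S}a_{ij}w_j\ \ (i\notin H),$$
$$\|e\|_\infty\le2,\qquad\|e\|_2\le\Gamma:=\frac{C_0}{\epsilon\sqrt\sigma}.$$
Here $C_0$ is an absolute constant.

The proof scans the coordinates and puts into $H$ each weight that is far from all signed sums of the weights in $S$. With probability $2\sigma$ that coordinate is rerandomized. It then joins $S$ and halves the bound on the concentration probability.

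### 4.3 From Weights to Templates

For a function $g:\{\pm1\}^n\to\mathbb R$, called a *template*, and a vector $v\in\mathbb R^n$, define a classifier and its *uncertainty set* by
$$h_{g,v}(x)=\mathrm{sign}\big(g(x)+\langle v,x\rangle\big),\qquad B_{g,v}=\{x:|g(x)+\langle v,x\rangle|\le1/4\}.$$

**Lemma 4.3 (Templates).** There is a set $\mathcal G$ of templates with
$$\log|\mathcal G|=O\big(nL+L^2/\sigma^2+L^2\log^2n\big)$$
and the following property. For every $f\in\mathcal H$ there are $g\in\mathcal G$ and $e\in\mathbb R^n$ with $\|e\|_2\le\Gamma$ such that, whenever $\|v-e\|_2\le\sqrt\epsilon/4$:

- (a) $h_{g,v}(x)=f(x)$ for all $x\notin B_{g,v}$ with $|\langle v-e,x\rangle|\le1/8$;
- (b) $\|B_{g,v}\|_\sigma\le2\epsilon$.

### 4.4 Tracking the Residual

To meet the condition in (a) at every $x$, we would have to specify $e$ with about $n\log n$ bits. Instead, an expert starts from a coarse estimate of $e$ and corrects it by Perceptron steps, using $O(n)$ bits of advice.

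**Lemma 4.4.** For $\mathcal F=\mathcal H$ and $T\ge n$, expert sets as in Lemma 4.1 exist with $c=2$ and $K=O(n\log(1/\sigma)+\sigma^{-2})$.

### 4.5 Results

**Theorem 4.5 (Minimax regret).** For all $n\ge2$, $T\ge1$ and $\sigma\in(0,1/2]$,
$$R_T(\mathcal H)=\Theta\Big(\sqrt{T\cdot\min\{T,\ n^2,\ n\log(1/\sigma)+\sigma^{-2}\}}\Big).$$

**Theorem 4.6 (Minimax mistakes).** For all $\sigma\in(0,1/2]$ and $n^3\le T\le2^{\sqrt n}$,
$$M_T(\mathcal H)=\Theta\big(\min\{n^2,\ n\log T+\sigma^{-2}\log^2T\}\big).$$

**Theorem 4.7 (Polynomial time).** For $T\ge2$, there is a learner that predicts with halfspaces, takes $\mathrm{poly}(n)$ time per round, and makes $O\big(n\log n\cdot\min\{n,\sigma^{-1}\log T\}\big)$ expected mistakes against every realizable adversary.

A separate argument handles the class $\mathcal H_d$ of degree-$d$ polynomial threshold functions. Its VC dimension is $\Theta_d(n^d)$, while counting its members only gives $O_d(n^{d+1})$ mistakes.

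**Theorem 4.8 (Higher degree).** For $T\ge2$,
$$R_T(\mathcal H_d)=O_d\Big(\sqrt{Tn^d(\log n+\sigma^{-3d})}\Big),\qquad M_T(\mathcal H_d)=O_d\big(n^d(\log n+\sigma^{-3d}\log^{2d}T)\big).$$

Table 1 compares the halfspace bounds with earlier ones. We highlight two consequences.

**How much noise is needed:** For $\sigma\le1/n$, noise does not change the order of the regret. For $1/n\le\sigma\le1/\sqrt{n\log n}$ and large $T$, the regret is $\Theta(\sqrt T/\sigma)$, independently of the dimension. For larger $\sigma$ it is $\Theta(\sqrt{nT\log(1/\sigma)})$, which is the i.i.d. rate when $\sigma$ is constant.

**Worst-case sequences with a smoothed benchmark:** A learner that receives an arbitrary fixed sequence $(x_t,y_t)$ can flip the bits itself. Its expected number of mistakes is then at most $\min_{f\in\mathcal H}\sum_t\Pr_z[f(x_t\odot z)\ne y_t]+R_T(\mathcal H)$. This is an online guarantee against the benchmark of Kou and Meka (2025), with no tail assumption on the inputs.

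*Table 1: Online learning of halfspaces over $\{\pm1\}^n$, for $n^3\le T\le2^{\sqrt n}$ and $\sigma\le1/4$.*

| Work | Examples | Regret | Mistakes |
|---|---|---|---|
| VC theory | i.i.d. | $\Theta(\sqrt{nT})$ | $O(n\log T)$ |
| Maass and Turán (1994); Ben-David et al. (2009) | Worst case | $\Theta(n\sqrt T)$ | $\Theta(n^2)$ |
| Haghtalab et al. (2021); Block et al. (2022) | Bit flips, via density ratio | $\tilde O(n\sqrt T)$ | – |
| **This paper** | Bit flips | $\Theta\big(\sqrt{T\min\{n^2,n\log\frac1\sigma+\frac1{\sigma^2}\}}\big)$ | $\Theta\big(\min\{n^2,n\log T+\frac{\log^2T}{\sigma^2}\}\big)$ |

## 5 Conclusion and Open Problems

We determined the minimax regret of Boolean halfspaces under bit flips at every noise rate, and the optimal mistake bound for horizons from $n^3$ to $2^{\sqrt n}$. Both results rest on the fact that, under this noise, only about $1/\sigma$ weights carry high-precision information.

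The learners that attain these bounds are not computationally efficient. In that range of horizons our polynomial-time learner is within $O(\log n)$ of optimal for constant $\sigma$, but it loses about $\sqrt n$ at $\sigma=n^{-1/2}$. Can $\tilde O(n+\sigma^{-2})$ mistakes be achieved in polynomial time?

For degree $d\ge2$, we do not expect the dependence on $\sigma$ in Theorem 4.8 to be tight. Is the correct effective dimension $n^d+\sigma^{-(d+1)}$ for $\sigma\ge1/n$, up to logarithmic factors?

## Appendix A: Structure of Halfspaces under Bit Flips

### A.1 Proof of Lemma 4.2

As in Kou and Meka (2025), write $z_i=(1-m_i)+m_i\zeta_i$. Here $m_i$ is Bernoulli with mean $2\sigma$, $\zeta_i$ is a uniform sign, and all these variables are independent.

Call a set $S$ *separated* if $|\sum_{j\in S}a_jw_j|>2$ for every nonzero $a\in\{-1,0,1\}^S$. Start from $S=H=\emptyset$ and scan $i=1,\dots,n$. If $S\cup\{i\}$ is separated, add $i$ to $H$, and if also $m_i=1$, add $i$ to $S$. The final $S$ is separated and depends only on $m$.

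Fix $x$, and condition on $m$ and on the $\zeta_i$ with $i\notin S$. Then $\langle w,x\odot z\rangle$ takes $2^{|S|}$ equally likely values, any two of which differ by more than $4$. Hence
$$\epsilon<Q_w(2)\le\mathbb E\,2^{-|S|}.\tag{1}$$

Whether $i$ enters $H$ is determined by $m_1,\dots,m_{i-1}$. If it does, $2^{-|S|}$ is multiplied by a factor with conditional mean $(1-2\sigma)+2\sigma\cdot\frac12=1-\sigma$. Therefore
$$\mathbb E\big[2^{-|S|}(1-\sigma)^{-|H|}\big]=1.\tag{2}$$

Outcomes with $|S|\ge L$ contribute at most $2^{-L}=\epsilon/2$ to the right side of (1). By (2), outcomes with $|H|\ge L/\sigma$ contribute at most $(1-\sigma)^{L/\sigma}\le\epsilon/2$. So some outcome has $|S|<L$ and $|H|<L/\sigma$. Fix it.

Let $i\notin H$. When $i$ was scanned, the current $S$ was separated and $S\cup\{i\}$ was not. The violating combination must involve $i$, so $w_i$ is within $2$ of some $\sum_{j\in S}a_{ij}w_j$. If $|w_i|\le2$, take all $a_{ij}=0$. Then $|e_i|\le\min\{|w_i|,2\}$ for every $i$.

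Finally, apply Lemma 3.4 with $X_i=w_ix_iz_i$ and $\lambda=4$. We have $|X_i-X_i'|=2|w_i|$ with probability at least $2\sigma(1-\sigma)\ge\sigma$. Thus
$$\epsilon<Q_w(2)\le2C\Big(\sigma\sum_i\min\{|w_i|,2\}^2\Big)^{-1/2},$$
which gives $\|e\|_2\le\Gamma$ with $C_0=2C$. ∎

### A.2 Choosing the Scale

**Lemma A.1.** If $n>L/\sigma$, every halfspace has a representation $(w,\theta)$ with $Q_w(1)\le\epsilon<Q_w(2)$.

*Proof.* Perturb $\theta$ and then $w$, without changing the function, so that the $2^n$ values $\langle w,x\rangle$ are distinct. For small $r$ we then have $Q_w(r)\le(1-\sigma)^n\le\epsilon$. For large $r$ we have $Q_w(r)=1$. Divide $(w,\theta)$ by the largest integer power of two $r$ with $Q_w(r)\le\epsilon$. ∎

### A.3 Proof of Lemma 4.3

Let $M=\lceil\sqrt n(\Gamma+1)\rceil+2$. Every $v$ under consideration has $\|v\|_2\le\Gamma+1$, so $|\langle v,x\rangle|\le M-2$ on the cube.

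**Case 1: $n\le L/\sigma$.** Take $g=Mf$ and $e=0$. Then $h_{g,v}=f$ and $B_{g,v}=\emptyset$. There are $2^{O(n^2)}\le2^{O(L^2/\sigma^2)}$ such templates.

**Case 2: $n>L/\sigma$.** Represent $f$ as in Lemma A.1, put $p(x)=\langle w,x\rangle-\theta$, and write $w=u+e$ by Lemma 4.2. Define $g(x)$ by rounding $\langle u,x\rangle-\theta$ down to a multiple of $1/8$ and clipping the result to $[-M,M]$.

We first count these templates. There are at most $3^n\cdot3^{nL}$ choices of $(H,S,(a_{ij}))$. Given one, we have
$$\langle u,x\rangle=\sum_{j\in H\setminus S}w_jx_j+\sum_{j\in S}w_j\Big(x_j+\sum_{i\notin H}a_{ij}x_i\Big).\tag{3}$$
As $x$ varies, (3) gives at most $2^{|H|}(2n+1)^{|S|}$ distinct linear forms in $w_H$. The template is determined by the signs of $\langle u,x\rangle-\theta-s$ for $s\in\frac18\mathbb Z\cap[-M,M]$. These are affine functions of $(w_H,\theta)\in\mathbb R^{|H|+1}$.

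Since $1/\sigma<n$, we have $M=O(n/\epsilon)$. By Lemma 3.2, the logarithm of the number of sign patterns is
$$O(L/\sigma)\cdot O(L/\sigma+L\log n)=O(L^2/\sigma^2+L^2\log^2n).$$

We now check (a) and (b). If $|g(x)|=M$, then $x\notin B_{g,v}$, and both $f(x)$ and $h_{g,v}(x)$ equal $\mathrm{sign}(g(x))$. Otherwise
$$\big|g(x)+\langle v,x\rangle-p(x)-\langle v-e,x\rangle\big|\le1/8.\tag{4}$$
Under the hypotheses of (a), $g(x)+\langle v,x\rangle$ is then within $1/4$ of $p(x)$ and has absolute value above $1/4$. The signs agree, which proves (a).

For (b), fix a center $x$ and let $\tilde x=x\odot z$. The variable $\langle v-e,\tilde x\rangle$ has variance at most $\epsilon/16$, so it is within $1/2$ of its mean $b$ except with probability $\epsilon/4$. If this holds and $\tilde x\in B_{g,v}$, then (4) gives $|p(\tilde x)+b|\le7/8$. The latter event has probability at most $Q_w(1)\le\epsilon$. ∎

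## Appendix B: Upper Bounds for Halfspaces

We use the following consequence of Jensen's inequality. If $\mathbb E\exp(X_h)\le1$ for each of $N$ random variables, then
$$\mathbb E\max_hX_h\le\ln N.\tag{5}$$

**Lemma B.1.** Suppose each of $N$ experts $h$ has sets $B_t(h)$ determined by $\omega$ and $\tilde x_1,\dots,\tilde x_{t-1}$. Let $F(h)$ count the rounds with $\tilde x_t\in B_t(h)$ and $\|B_t(h)\|_\sigma\le2\epsilon$. Then $\mathbb E\max_hF(h)\le4\epsilon T+\ln N$.

*Proof.* Each round is counted with conditional probability at most $2\epsilon$. Hence $\mathbb E\exp(F(h))\le(1+4\epsilon)^T\le\exp(4\epsilon T)$. Apply (5). ∎

### B.1 Proof of Lemma 4.1

Both players have finitely many pure strategies. By the minimax theorem, it suffices to give a learner for each fixed randomized adversary.

Let $\bar y_t$ be the conditional mean of $y_t$ given the earlier examples and labels and $\tilde x_t$. The learner predicts $\mathrm{sign}(\bar y_t)$, which defines its strategy recursively. Put $\xi_t=y_t-\bar y_t$. The regret equals
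$$\frac12\mathbb E\Big[\max_f\sum_ty_tf(\tilde x_t)-\sum_t|\bar y_t|\Big]\le\frac12\mathbb E\max_f\sum_t\xi_tf(\tilde x_t).$$

Let $f^*$ attain the last maximum. Put $K_j=K(j+1)^c$ and $J=1+\lfloor\frac12\log(T/K)\rfloor$. Let $h^0\equiv1$, and for $1\le j\le J$ let $h^j\in\mathcal E_{2^{-j}}$ minimize $\Delta(f^*,\cdot)$. Then
$$\mathbb E\Delta(f^*,h^j)\le12\cdot2^{-j}T+K_j\qquad(0\le j\le J).\tag{6}$$

For fixed experts $h,h'$, let $\Delta(h,h')$ count their disagreements. Condition on $\omega$, the earlier examples and labels, and $\tilde x_t$. Then $h_t-h_t'\in\{0,\pm2\}$ is fixed, while $\xi_t$ has mean zero and lies in an interval of length $2$. Hoeffding's lemma gives, for $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\sum_t\xi_t(h_t-h'_t)-2\lambda^2\Delta(h,h')\Big)\le1.$$
There are at most $\exp(2K_j)$ possible pairs $(h^j,h^{j-1})$. By (5) and (6),
$$\mathbb E\sum_t\xi_t(h^j_t-h^{j-1}_t)\le\frac{2K_j}\lambda+2\lambda\big(36\cdot2^{-j}T+2K_j\big).$$
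For the best $\lambda$, this is $O(\sqrt{K_j2^{-j}T}+K_j)$.

Also $\mathbb E\sum_t\xi_th_t^0=0$, and $\sum_t\xi_t(f^*(\tilde x_t)-h_t^J)\le4\Delta(f^*,h^J)$. Summing these bounds gives
$$O_c\big(\sqrt{KT}+KJ^{c+1}+2^{-J}T\big)=O_c(\sqrt{KT}),$$
because $2^J=\Theta(\sqrt{T/K})$. ∎

### B.2 Proof of Lemma 4.4

Let $\mathcal V$ be a $(\sqrt\epsilon/4)$-net of the Euclidean ball of radius $\Gamma$, with $|\mathcal V|\le(1+8\Gamma/\sqrt\epsilon)^n$. Split the rounds into $n$ nonempty consecutive blocks of length at most $2T/n$. The auxiliary randomness $\omega$ selects an independent uniform round $t_i$ from each block $i$.

An expert is a triple $(g,v_1,b)\in\mathcal G\times\mathcal V\times\{-1,0,1\}^n$. In block $i$ it predicts with $h_{g,v_i}$ and uses the set $B_{g,v_i}$. At the end of the block it sets
$$v_{i+1}=v_i+\frac{b_i}{8n}\tilde x_{t_i}.$$
Since $\log^2n=O(n)$ and $\log(1/\sigma)\ge1$, Lemma 4.3 gives
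$$\ln|\mathcal E_\epsilon|=O\big((n\log(1/\sigma)+\sigma^{-2})L^2\big).$$

Fix the transcript, and let $(g,e)$ correspond to $f^*$ in Lemma 4.3. Choose $v_1\in\mathcal V$ within $\sqrt\epsilon/4$ of $e$. Call round $t$ of block $i$ *bad* if $|\langle e-v_i,\tilde x_t\rangle|>1/8$. Choose $b_i=\mathrm{sign}\langle e-v_i,\tilde x_{t_i}\rangle$ if $t_i$ is bad, and $b_i=0$ otherwise. Each nonzero update satisfies
$$\|e-v_{i+1}\|_2^2\le\|e-v_i\|_2^2-\frac2{64n}+\frac1{64n}.$$
So every $v_i$ is within $\sqrt\epsilon/4$ of $e$, and there are at most $64n\cdot\epsilon/16=4\epsilon n$ nonzero updates.

Given the transcript and $t_1,\dots,t_{i-1}$, the probability of a nonzero update in block $i$ equals the fraction of its rounds that are bad. The expected number of bad rounds is therefore at most $(2T/n)\cdot4\epsilon n=8\epsilon T$.

By Lemma 4.3, in every other round where this expert disagrees with $f^*$, we have $\tilde x_t\in B_{g,v_i}$ and $\|B_{g,v_i}\|_\sigma\le2\epsilon$. Lemma B.1 bounds the number of such rounds for all experts at once. The expected total is at most $12\epsilon T+\ln|\mathcal E_\epsilon|$. ∎

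### B.3 Upper Bounds in Theorems 4.5 and 4.6

Regret is at most $T$. It is also $O(n\sqrt T)$, by Lemmas 3.2 and 3.3. Let $K\ge n$ be as in Lemma 4.4. If $T\ge K$, Lemma 4.1 gives regret $O(\sqrt{KT})$, and otherwise $T\le\sqrt{KT}$. This proves the upper bound in Theorem 4.5.

For Theorem 4.6, Lemma 3.3 always gives $O(n^2)$ mistakes, so assume $\sigma\ge1/n$. Take $\epsilon=1/T$ and run Weighted Majority on the classifiers $h_{g,v}$ with $(g,v)\in\mathcal G\times\mathcal V$.

Let $(g,e)$ correspond to the target, and let $v\in\mathcal V$ be nearest to $e$. Since $T\ge n^3$, we have $|\langle v-e,x\rangle|\le\sqrt{n\epsilon}/4\le1/8$ for all $x$. By Lemma 4.3, $h_{g,v}$ errs at most $2\epsilon T=2$ times in expectation. Since $T\le2^{\sqrt n}$, we have $L^2\log^2n=O(nL)$. Hence $\log(|\mathcal G||\mathcal V|)=O(n\log T+\sigma^{-2}\log^2T)$, as required. ∎

### B.4 Proof of Theorem 4.7

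Take $\epsilon=T^{-2}$ and $k=\min\{n,L/\sigma\}$. We first construct a halfspace $f'$ with integer weights of magnitude $n^{O(k)}$ and $\|\{f'\ne f\}\|_\sigma\le\epsilon$.

If $n\le L/\sigma$, let $f'=f$. Otherwise apply Lemmas A.1 and 4.2, round each $e_i$ to the nearest multiple $\bar e_i$ of $1/n$, and let $f'(x)=\mathrm{sign}(\langle u+\bar e,x\rangle-\theta)$. It agrees with $f$ whenever $|\langle w,x\rangle-\theta|>1$, so the disagreement set has smoothed mass at most $Q_w(1)\le\epsilon$.

In both cases, $f'$ is the sign of a linear combination of $O(k)$ affine features with integer coefficients and values bounded by $2n^2$. In the second case these are the features in (3), the feature $n\langle\bar e,x\rangle$, and the constant $1$. Write $\psi(x)$ for the feature vector.

The system $f'(x)\langle c,\psi(x)\rangle\ge1$, over all $x$, is feasible. Apply Cramer's rule to a basic solution and clear its denominator. This gives an integer solution of magnitude $n^{O(k)}$. Expanding the features represents $f'$ with integer weights and threshold bounded by $W=n^{O(k)}$, and with margin at least $1$.

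We now use the reduction of Maass and Turán (1994). The convex set
$$\{(w',\theta')\in[-W-1,W+1]^{n+1}: f'(x)(\langle w',x\rangle-\theta')\ge1/2\text{ for all }x\}$$
contains a cube of side $1/(n+1)$. Run the method of Lemma 3.5 and predict with its current query point. Answer violated box constraints directly. After each mistake, return the inequality for the misclassified example.

While the labels agree with $f'$, these are valid separating inequalities, so there are $O(n\log(nW))=O(nk\log n)$ mistakes. If the method stops or exceeds its time or query budget, switch to a constant prediction. Some label disagrees with $f'$ with probability at most $\epsilon T=1/T$, which adds at most $1$ to the expectation. The running time is polynomial because $\log W=O(n\log n)$. ∎

## Appendix C: Lower Bounds

### C.1 Robust Trees

A *robust tree* of depth $k$ for $\mathcal F$ assigns a point $x_i(s_1,\dots,s_{i-1})$ to every sign sequence of length less than $k$. We require that for each $s\in\{\pm1\}^k$, some $f_s\in\mathcal F$ satisfies
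$$\Pr_z\big[f_s(x_i(s_{<i})\odot z)=s_i\big]\ge3/4\qquad\text{for all }i.$$
The next lemma adapts the block argument of Ben-David et al. (2009).

**Lemma C.1.** A robust tree of depth $k\ge1$ implies $R_T(\mathcal F)=\Omega(\sqrt{T\min\{k,T\}})$.

*Proof.* Truncate the tree so that $k\le T$. Let $b\ge T/(3k)$ be the largest odd integer at most $T/k$. All labels are independent uniform signs, so the learner makes $T/2$ mistakes in expectation. In the $i$-th block of $b$ rounds, use the center $x_i(s_{<i})$, and let $s_i$ be the majority label of that block. Use a fixed center in any remaining rounds.

Condition on $s$ and all the noise. This fixes $f_s$ and the examples. A label in block $i$ has conditional mean $s_i\beta$, where $\beta\ge1/\sqrt{2b}$ by exchangeability and Khintchine's inequality. The remaining labels have mean zero. Hence the regret is at least
$$\tfrac12\,\mathbb E\sum_ty_tf_s(\tilde x_t)\ge\tfrac14kb\beta=\Omega(\sqrt{kT}).\qquad∎$$

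This lemma also shows that Theorem 4.5 cannot follow from VC dimension alone. For a small constant $\sigma$, take a code with $2^{\Omega(n)}$ codewords that corrects $4\sigma n$ errors. Thresholds applied to the decoded message have VC dimension $1$, yet binary search gives them a robust tree of depth $\Omega(n)$.

### C.2 Lower Bound in Theorem 4.5

We use three constructions.

**Uniform examples.** Ignore one coordinate if necessary, so that $n$ is odd. Choose centers and labels uniformly, and let $w_i=\mathrm{sign}(\sum_ty_t\tilde x_{t,i})$. For fixed $t$, the signs $w_iy_t\tilde x_{t,i}$ are independent across $i$, with common mean $\beta\ge1/\sqrt{2T}$. Their majority equals $y_t\,\mathrm{sign}\langle w,\tilde x_t\rangle$.

As a function of $\beta$, the expected majority vanishes at $0$ and has derivative
$$n\binom{n-1}{(n-1)/2}2^{-(n-1)}(1-\beta^2)^{(n-1)/2}.$$
This is nonnegative, and it is $\Omega(\sqrt n)$ for $\beta\le1/\sqrt n$. The regret is therefore $\Omega(\min\{T,\sqrt{nT}\})$.

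**Selectors and a counter.** View $2\ell\le n$ coordinates as $0/1$ variables. They consist of selectors $c_1,\dots,c_\ell$ and the binary digits of a counter $\tau\in\{0,\dots,2^\ell-1\}$. For $a\in\{0,\dots,2^\ell-1\}^\ell$, let
$$f_a=\mathrm{sign}\Big(2^\ell\Big(\sum_jc_j-1\Big)+\sum_ja_jc_j-\tau-\tfrac12\Big).\tag{7}$$
This equals $-1$ if no selector is on, and $+1$ if at least two are on. If only $c_j$ is on, it equals $+1$ exactly when $a_j>\tau$.

Binary search for each $a_j$ gives a tree of depth $\ell^2$. For $\ell=\lfloor\min\{n/2,1/(8\sigma)\}\rfloor$, the $2\ell$ coordinates escape the noise with probability at least $3/4$, so the tree is robust. For $\sigma\le1/8$, its depth is $\Omega(\min\{n^2,\sigma^{-2}\})$.

**Hadamard directions.** Assume $1/n\le\sigma\le10^{-4}$. Let $m\in(n/4,n/2]$ be a power of two, and let $r_1,\dots,r_m$ be the rows of a Hadamard matrix. Let $k$ be the largest integer with $3^{-k}\ge22\sqrt\sigma$, so that $k=\Omega(\log(1/\sigma))$. For signs $s_{j,l}$, define
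$$\alpha_j=\sum_{l=1}^ks_{j,l}3^{-l},\qquad w=\frac1m\sum_j\alpha_jr_j,\qquad f_s(x,x')=\mathrm{sign}\Big(\langle w,x\rangle-\frac1m\sum_{i=1}^mx_i'\Big).$$
Then $\langle w,r_j\rangle=\alpha_j$ and $\|w\|_2^2\le1/4$.

Order the pairs $(j,l)$ lexicographically. At step $(j,l)$, take $x=r_j$ and choose $x'$ with average within $1/m$ of $\sum_{l'<l}s_{j,l'}3^{-l'}$. At this center, $s_{j,l}$ times the linear form is at least $3^{-k}/2-1/m\ge10\sqrt\sigma$.

After the noise, this quantity has mean at least $(1-2\sigma)10\sqrt\sigma\ge5\sqrt\sigma$ and variance at most $4\sigma(1/4+1/m)\le5\sigma$. By Chebyshev's inequality it is positive with probability at least $4/5$. This gives a robust tree of depth $mk=\Omega(n\log(1/\sigma))$.

If $\sigma>10^{-4}$, the first construction proves the lower bound. If $\sigma\le10^{-4}$ and $\sigma<1/n$, the second does, by Lemma C.1. In the remaining range, use the deeper of the second and third trees. ∎

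### C.3 Lower Bound in Theorem 4.6

It suffices to bound the expected number of mistakes for a random target. The assumption $n^3\le2^{\sqrt n}$ implies $n\ge100$.

**The term $\min\{n^2,\sigma^{-2}\log^2T\}$.** Use (7) with $a$ uniform and $\ell=\lfloor\min\{n/2,\log T/(12\sigma)\}\rfloor\ge1$. Since $1-\sigma\ge4^{-\sigma}$, we have $(1-\sigma)^{2\ell}\ge T^{-1/3}$.

Labels of corrupted examples can leak information about $a$. To account for this, we reveal to the learner a growing prefix of the binary expansion of each $a_j$. We maintain the invariant that the unrevealed bits are independent and uniform, given everything the learner has seen.

While unrevealed bits remain, the adversary picks an index whose revealed prefix is shortest. It turns on only that selector, copies the prefix into the leading counter bits, and draws the other counter bits uniformly.

Call a round *informative* if the noisy example has exactly one selector $c_j$ on, $a_j$ is not fully revealed, and the counter begins with the revealed prefix of $a_j$. In any other round, the label is determined by the example and the revealed bits. After an informative round, reveal $a_j$ through its first disagreement with the counter, or entirely if there is none. This determines the label, preserves the invariant, and reveals at most two bits in expectation.

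Because the adversary copied a shortest prefix, in an informative round the counter bits beyond the prefix of $a_j$ are uniform. The label thus compares two independent uniform integers in $\{0,\dots,P-1\}$, for an even $P$, and the learner sees only one of them. Its error probability is at least
$$P^{-2}\sum_{i=0}^{P-1}\min\{i,P-i\}=1/4.$$

Let $Z$ count the informative rounds, and let $\pi$ be the probability that all $\ell^2$ bits are revealed by the end. Then $\mathbb EZ\ge\pi\ell^2/2$. While unrevealed bits remain, each round is informative with probability at least $(1-\sigma)^{2\ell}$. Hence also $\mathbb EZ\ge(1-\pi)T^{2/3}\ge(1-\pi)\ell^2$. It follows that $\mathbb EZ\ge\ell^2/3$, so the learner makes at least $\ell^2/12$ expected mistakes.

**The term $n\log T$.** We use uniform centers, and combine posterior sampling (Haussler et al., 1994) with a counting argument in the style of Long (1995).

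Let $m=\lfloor n/2\rfloor$, and let $a$ be uniform on $\{1,\dots,T\}^m$. Let $R\in[4\sqrt mT,8\sqrt mT)$ be a power of two. Use $m$ coordinates for a vector $x$, and $\log(2R)\le n/2$ further coordinates to encode a uniform $\tau\in\{-R,\dots,R-1\}$. The target is $f_a=\mathrm{sign}(\langle a,x\rangle-\tau-1/2)$.

For any $a,a'$, both inner products with $x$ lie in $[-R,R]$ except with probability $1/8$. The Khintchine and Cauchy–Schwarz inequalities give
$$\Pr[f_a\ne f_{a'}]\ge\frac{\|a-a'\|_2}{2R}\Big(\frac1{\sqrt2}-\frac1{\sqrt8}\Big)\ge\frac{\|a-a'\|_2}{46\sqrt mT}.\tag{8}$$

Fix $m\le t<T$, and draw $a'$ independently from the posterior after $t$ labeled examples. By Lemma 3.2, these examples divide the parameter grid into at most $(et/m)^m$ cells, and $a'$ is uniform in the cell of $a$.

For $\lambda\ge1$, a ball of radius $\lambda\sqrt m$ contains at most $(7\lambda)^m$ integer points, by comparing volumes. Each cell therefore contributes at most $(7\lambda/T)^m$ to $\Pr[\|a-a'\|_2\le\lambda\sqrt m]$. With $\lambda=mT/(40t)\ge1$, this probability is at most $(7e/40)^m\le1/2$.

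By (8), $f_a$ and $f_{a'}$ disagree on example $t+1$ with probability $\Omega(m/t)$. The prediction is equally likely to disagree with either of them, so its error probability is $\Omega(m/t)$. Summing over $t$ gives $\Omega(n\log(T/n))=\Omega(n\log T)$. ∎

## Appendix D: Polynomial Threshold Functions

**Lemma D.1.** For each $\epsilon\in(0,1/2]$ there is a family of at most $\exp\big(O_d(n^d(\log n+\sigma^{-3d}L^{2d}))\big)$ pairs $(h,B)$, where $h$ is Boolean and $\|B\|_\sigma\le\epsilon$, such that every $f\in\mathcal H_d$ agrees with $h$ outside $B$ for some pair.

*Proof.* Let $\mathcal P$ be the space of multilinear polynomials of degree at most $d$, and let $N=\dim\mathcal P\le(n+1)^d$. Write $f=\mathrm{sign}(p)$, where $p$ has no zero on the cube. Rescale $p$ so that
$$\|\{|p|\le1\}\|_\sigma\le\epsilon<\|\{|p|\le2\}\|_\sigma.$$
Let $Z=\{|p|\le2\}$. Choose a center $x$ such that the law $\mu$ of $x\odot z$ has $\mu(Z)>\epsilon$. Let $\nu=\mu(\cdot\mid Z)$, and let $\|\cdot\|$ be the $L_2(\mu)$ norm. We show that being small on $Z$ controls $p$ outside a low-dimensional subspace with a short description.

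**Step 1: Most directions are visible on $Z$.** Let $\chi_I=\prod_{i\in I}\chi_i$ be the orthonormal product basis of $\mu$. We have $|\chi_i|\le\sigma^{-1/2}$, and $\chi_i^2=1+\kappa_i\chi_i$ with $|\kappa_i|\le\sigma^{-1/2}$. In particular, every $q\in\mathcal P$ satisfies $|q|\le\gamma\|q\|$ pointwise, where $\gamma=\sqrt N\sigma^{-d/2}$.

Put $c_J=\mathbb E_\nu\chi_J$ and $F=\sum_{|J|\le2d}c_J\chi_J$. With $r=L+1$, Lemma 3.6 gives
$$\|F\|^2=\mathbb E_\nu F\le\epsilon^{-1/r}\|F\|_r\le2(r/\sigma)^d\|F\|.$$
Hence $\sum_{|J|\le2d}c_J^2\le4(r/\sigma)^{2d}$.

Let $A_{I,I'}=\mathbb E_\nu[\chi_I\chi_{I'}]-\mathbf 1[I=I']$ for $|I|,|I'|\le d$. Expanding each $\chi_i^2$ and applying Cauchy–Schwarz,
$$A_{I,I'}^2\le(2/\sigma)^d\sum_{J\ne\emptyset:\ I\triangle I'\subseteq J\subseteq I\cup I'}c_J^2.$$
A given nonempty $J$ occurs for at most $9^d(n+1)^{d-1}$ pairs, because $I\setminus J=I'\setminus J$ has at most $d-1$ elements. So $A$ has at most
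$$k:=\lfloor4\|A\|_F^2\rfloor=O_d(n^{d-1}\sigma^{-3d}L^{2d})$$
eigenvalues below $-1/2$. Thus $\mathbb E_\nu q^2\ge\|q\|^2/2$ on a subspace $\mathcal W\subseteq\mathcal P$ of codimension at most $k$.

For $q\in\mathcal W$ with $\|q\|=2$, we have $2\le\mathbb E_\nu q^2\le1+4\gamma^2\nu(|q|\ge1)$. Therefore
$$\mu(Z\cap\{|q|\ge1\})\ge\delta:=\epsilon/(4\gamma^2).\tag{9}$$

**Step 2: Describing the remaining directions.** By Lemma 3.2, there are $2^{O(nN)}$ sets of the form $\{|p'|\le2\}\cap\{|q'|\ge1\}$ with $p',q'\in\mathcal P$. For each center $x$, fix in advance a set $X$ of $O(nN/\delta)$ points that meets every such set of $\mu$-measure at least $\delta$. A random sample from $\mu$ works, by a union bound.

Let $Y=X\cap Z$. There are at most $2^n(2|X|+1)^N$ possible pairs $(x,Y)$. Define the quadratic form $G(q)=\sum_{y\in Y}q(y)^2$. By (9), $G(q)\ge\|q\|^2/4$ on $\mathcal W$.

Let $U$ be the span of the eigenvectors of $G$ with eigenvalue below $1/4$. It depends only on $(x,Y)$. It meets $\mathcal W$ trivially, so $\dim U\le k$. Write $p=u+e$ with $u\in U$ and $e\perp U$. Then
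$$\|e\|^2/4\le G(e)\le G(p)\le4|X|.$$

**Step 3: Counting.** Choose $\bar e$ within $1/(2\gamma)$ of $e$ from a fixed net of the ball of radius $4\sqrt{|X|}$. The net has at most $(1+16\gamma\sqrt{|X|})^N$ points. Then $\bar p=u+\bar e$ is within $1/2$ of $p$ everywhere.

Set $h=\mathrm{sign}(\bar p)$ and $B=\{|\bar p|\le1/2\}$. We have $h=f$ outside $B$. Also $B\subseteq\{|p|\le1\}$, so $\|B\|_\sigma\le\epsilon$.

Given $(x,Y,\bar e)$, the pair $(h,B)$ is determined by the signs of $3\cdot2^n$ affine functions of $u\in U$. This leaves $2^{O(nk)}$ possibilities. The logarithm of the total count is $O_d(N\log(n/(\sigma\epsilon))+nk)$, as required. ∎

**Proof of Theorem 4.8.** Treat each pair $(h,B)$ as an expert. By Lemmas B.1 and D.1, the hypothesis of Lemma 4.1 holds with $c=2d$ and $K=O_d(n^d(\log n+\sigma^{-3d}))$. This gives the regret bound when $T\ge K$, and the bound is trivial otherwise.

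For the mistake bound, take $\epsilon=1/T$. The expert corresponding to the target errs at most once in expectation, and Lemma 3.3 finishes the proof. ∎
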